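# Urgency of Information Bounds for Index-Based Status Updates: A Proof by Conservation of Error

Claude

*Autonomous unpublished manuscript*

**Abstract—** Remote control systems depend on status updates that arrive when they matter most, and Urgency of Information (UoI) measures this need by a context-weighted estimation error. Zheng, Zhou and Niu bounded the expected average UoI of two update-index schemes, one for a single terminal and one for multiple terminals, by separate Lyapunov drift analyses. This paper derives both bounds, with the same constants, from one short lemma. The lemma holds for each terminal under any admissible schedule: it charges the UoI to the squared error removed by deliveries, which on average cannot exceed the squared error that has entered the system. The assumptions are those of the original proofs, namely conditionally centered error increments of fixed variance, a fixed transmission success probability, a next-slot weight independent of the current error, and finite initial moments. An example with independent but not identically distributed increments shows that the bounds must be read in expectation.

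## I. Introduction

Vehicles, robots and other remotely controlled devices report their status over wireless channels that cannot carry every report. The scheduler must therefore judge which report is worth the most. Age of Information (AoI) [1] bases this judgment on elapsed time. *Urgency of Information* (UoI), introduced by Zheng, Zhou and Niu [2]–[4], bases it on the actual estimation error, weighted by the importance of the current context. The main theorem of [2], its Theorem 2, bounds the average UoI when the $K$ terminals with the largest *update indices* are scheduled. Its Theorem 1 is the counterpart for one terminal under an updating frequency constraint.

Guarantees of this kind are usually obtained by Lyapunov optimization [5], as for the Max-Weight AoI policies in [6], [7]. Ref. [2] defines a Lyapunov function for each system, computes its conditional drift, substitutes a randomized scheme into the drift, and tunes a parameter. This takes four lemmas and five appendices. The conference versions [3] and [4] treat one system each by the same method, and they contain the shortest earlier proofs that we know of.

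A different tool appears in [8, Lemma 1] and [9, Lemma 1]: the ages cleared by deliveries add up to the elapsed time, up to a boundary term. Those papers use this conservation law to reformulate their objectives, and then prove their guarantees by drift. We borrow the law, adapt it to squared errors, and obtain the UoI guarantees from it directly.

The contributions are the following.

1. One lemma (Lemma 1) bounds the sum of a terminal's UoI and a quantity that we call its *index surplus*. It holds under assumptions (A1)–(A4) of Section II, however the schedule is chosen.
2. Under the same assumptions, both theorems of [2] follow from the sign of the surplus relative to a threshold. The multi-terminal theorem needs no Lyapunov function or conditional drift, and the single-terminal theorem needs only the standard squared recursion of its virtual queue.
3. The bounds in [2] are printed without an expectation but are proved in expectation. We show that the sample-path reading is false when the increments are only assumed independent, centered and of equal variance.

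The bounds themselves belong to [2]–[4], and what is offered here is the simpler proof. Section II gives the model and the lemma. Sections III and IV treat one terminal and several terminals, respectively. Section V compares the argument with earlier ones and discusses the expectation, and Section VI concludes.

## II. Urgency of Information: A Conservation Law

In this section, we study one terminal without specifying how it is scheduled.

### A. Definition of UoI

Let $Q_t$ be the estimation error in slot $t$. The decision to transmit is $U_t\in\{0,1\}$, the channel state is $S_t\in\{0,1\}$, and $D_t=U_tS_t$ indicates a delivery. A delivery clears the error, after which an increment $A_t$ is added:

$$
Q_{t+1}=(1-D_t)Q_t+A_t. \tag{1}
$$

With a context-aware weight $\omega_t\ge0$, the UoI is $F_t=\omega_tQ_t^2$. The scheduler sees $\omega_{t+1}$ before choosing $U_t$. We assume the following for all $t\ge0$.

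- **(A1)** Given $(Q_t,\omega_{t+1},U_t)$, the channel state $S_t$ equals $1$ with probability $p>0$.
- **(A2)** Given $(Q_t,\omega_{t+1},D_t)$, the increment $A_t$ has mean $0$ and variance $\sigma^2<\infty$.
- **(A3)** The weight $\omega_{t+1}$ has mean $\bar\omega<\infty$ and is independent of $Q_t$.
- **(A4)** $\mathrm E[Q_0^2]$ and $\mathrm E[F_0]$ are finite.

These are the properties used in the proofs of [2]. In particular, the model description in [2] states the independence of weight and error with equal time indices, but its Appendix F uses the form (A3). The conditions hold, for example, for any causal schedule with this one-slot look-ahead when $Q_0=0$ and the channel states, increments and weights are mutually independent i.i.d. sequences with the stated moments.

### B. Update Index and Index Surplus

**Definition 1.** Fix a reference rate $\pi\in(0,1]$ and let

$$
\theta=\frac{\bar\omega(1-p\pi)}{p\pi}\ge0,\qquad\text{so that}\qquad \theta+\bar\omega=\frac{\bar\omega}{p\pi}. \tag{2}
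$$

The *update index* of [2] and the *index surplus* are, respectively,

$$
J_t=p(\theta+\omega_{t+1})Q_t^2,\qquad G_t=(U_t-\pi)J_t. \tag{3}
$$

The surplus is the index that the terminal collects in slot $t$, less the fixed share $\pi$ of that index.

**Lemma 1.** *Under any schedule for which (A1)–(A4) hold, and for every $T\ge1$,*

$$
\sum_{t=0}^{T-1}\mathrm E[F_{t+1}+G_t]\;\le\;T\,\frac{\bar\omega\sigma^2}{p\pi}+\theta\,\mathrm E[Q_0^2]. \tag{4}
$$

**Proof:** See Appendix A. ∎

The reason is as follows. In each slot, the expected sum of UoI and surplus equals $\bar\omega\sigma^2$ plus $\theta$ times the expected squared error delivered. Apart from the initial error, deliveries can remove only what the increments bring in, which is $\sigma^2$ per slot. The total is thus $(\bar\omega+\theta)\sigma^2$ per slot.

It remains to bound the surplus from below. Both schemes transmit when the index is above a threshold $\lambda_t$ and stay silent when it is below. Since $0<\pi\le1$, such a rule gives $(U_t-\pi)(J_t-\lambda_t)\ge0$ however ties are broken. That is,

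$$
G_t\ge\lambda_t(U_t-\pi). \tag{5}
$$

## III. Single Terminal Problem

### A. System Model

One terminal follows (1) and has an updating budget $\rho\in(0,1]$:

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathrm E[U_t]\le\rho. \tag{6}
$$

### B. Status Updating Scheme

Take $\pi=\rho$ in Definition 1 and fix $V>0$. The scheme of [2] keeps a virtual queue $H_t\ge0$ and sets

$$
U_t=\mathbf 1\{J_t>VH_t\},\qquad H_{t+1}=\max\{H_t+U_t-\rho,\,0\}. \tag{7}
$$

### C. Performance Analysis

**Theorem 1** ([2, Theorem 1]). *Assume (A1)–(A4) and $\mathrm E[H_0^2]<\infty$. Then scheme (7) meets the budget (6), and*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathrm E[\omega_tQ_t^2]\le\frac{\bar\omega\sigma^2}{p\rho}+\frac V2. \tag{8}
$$

**Proof:** By (7), $H_{t+1}^2\le H_t^2+2H_t(U_t-\rho)+1$. Hence (5) with $\lambda_t=VH_t$ gives

$$
G_t\ge\tfrac V2\left(H_{t+1}^2-H_t^2-1\right).
$$

Each $\mathrm E[H_t^2]$ is finite because $H_t\le H_0+t$. Substituting into (4), we obtain

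$$
\sum_{t=1}^{T}\mathrm E[F_t]+\frac V2\mathrm E[H_T^2]\le T\left(\frac{\bar\omega\sigma^2}{p\rho}+\frac V2\right)+\theta\,\mathrm E[Q_0^2]+\frac V2\mathrm E[H_0^2].
$$

All terms on the left are nonnegative and $\mathrm E[F_0]<\infty$, so (8) follows. The same inequality gives $\mathrm E[H_T]\le\mathrm E[H_T^2]^{1/2}=O(\sqrt T)$. Since $\sum_{t<T}(U_t-\rho)\le H_T$ by (7), this proves (6). ∎

## IV. Multi-Terminal Scheduling

### A. System Model

There are $N$ terminals, of which at most $K$ may transmit in a slot, where $1\le K\le N$. A subscript $i$ marks the quantities of terminal $i$, each of which follows (1). The reference rates are the scheduling probabilities of a feasible stationary randomized scheme. We use only that

$$
0<\pi_i\le1,\qquad\sum_{i=1}^N\pi_i\le K. \tag{9}
$$

### B. Scheduling Scheme

Define $\theta_i$ and $J_{i,t}$ by (2) and (3). In each slot, the scheme of [2] solves

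$$
\max_{\boldsymbol U_t\in\{0,1\}^N}\ \sum_{i=1}^NU_{i,t}J_{i,t}\qquad\text{s.t.}\quad\sum_{i=1}^NU_{i,t}\le K. \tag{10}
$$

The indices are nonnegative, so the maximum is attained by scheduling $K$ terminals with the largest indices.

### C. UoI Upper Bound

**Theorem 2** ([2, Theorem 2]). *Assume (9), and (A1)–(A4) for each terminal. Under scheme (10), with any tie-breaking,*

$$
\limsup_{T\to\infty}\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathrm E[\omega_{i,t}Q_{i,t}^2]\le\frac1N\sum_{i=1}^N\frac{\bar\omega_i\sigma_i^2}{p_i\pi_i}. \tag{11}
$$

**Proof:** All maximizers of (10) have the same total surplus, so we may evaluate it with $K$ largest indices selected. Let $\lambda_t\ge0$ be the $K$-th largest index. By (5) and (9),

$$
\sum_{i=1}^N G_{i,t}\ge\lambda_t\Big(K-\sum_{i=1}^N\pi_i\Big)\ge0.
$$

Now add (4) over the terminals, discard the total surplus, divide by $NT$ and let $T\to\infty$. The initial terms $\mathrm E[F_{i,0}]$ and $\theta_i\mathrm E[Q_{i,0}^2]$ are finite and vanish in the limit. ∎

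No independence between terminals is needed beyond what (A1)–(A3) require.

## V. Discussion

### A. Relation to Earlier Proofs

Lemma 1 replaces Lemmas 1–4 of [2]. The saving comes from doing all the probability once, for one terminal, before the schedule is specified. What remains for each scheme is a deterministic inequality. There is no conditioning on the joint state and no auxiliary randomized scheme to substitute. The value of $\theta$ is also explained by a single property: it makes the share $\pi J_t$ equal in expectation to the weighted error $\omega_{t+1}Q_t^2$.

The underlying algebra is related to the drift proof. Taking $w=\theta+\omega_{t+1}$ in (12) below recovers the error part of the expected drift-plus-penalty in [2], and the estimate of $H_{t+1}^2$ in Theorem 1 is the standard one from [5]. The conservation law (13) is a form of Wald's second identity and the squared-error analogue of the law in [8], [9]. Lemma 1 can also be viewed as a performance-difference formula for Markov decision processes [10], with potential $\theta Q^2$. None of these results is invoked in our proofs.

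### B. Role of the Expectation

The objectives and proofs in [2] concern expected UoI, although the displays in its two theorems omit the expectation. That model does not require the increments to be identically distributed, and at this generality the expectation is necessary.

**Proposition 1.** *There are independent increments $A_t$, each of mean $0$ and variance $1$, such that with $\omega_t\equiv1$ every schedule has*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\omega_tQ_t^2=\infty\quad\text{almost surely.}
$$

**Proof:** See Appendix B. ∎

We make no claim about sample-path bounds under stronger assumptions, such as i.i.d. increments.

## VI. Conclusions

Under (A1)–(A4), the expected UoI and index surplus of a terminal are together paid for by the error it delivers, and that error is limited by a conservation law. Scheduling the largest indices makes the total surplus nonnegative, while the virtual-queue threshold keeps its long-run average at least $-V/2$. These observations give both UoI guarantees of [2] with their original constants.

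## Appendix A: Proof for Lemma 1

Since $D_t\in\{0,1\}$, squaring (1) gives

$$
Q_{t+1}^2=Q_t^2-D_tQ_t^2+2(1-D_t)Q_tA_t+A_t^2.
$$

Multiply by $w=1$ or by $w=\omega_{t+1}$ and take expectations. All terms are integrable by (A2)–(A4), the bound $2|Q_tA_t|\le Q_t^2+A_t^2$ and induction on $t$. By (A2), the cross term vanishes and

$$
\mathrm E[wQ_{t+1}^2]=\mathrm E[wQ_t^2]-\mathrm E[wD_tQ_t^2]+\sigma^2\mathrm E[w]. \tag{12}
$$

*Conservation.* With $w=1$, summing (12) over $t<T$ and using $\mathrm E[Q_T^2]\ge0$ gives

$$
\sum_{t=0}^{T-1}\mathrm E[D_tQ_t^2]\le T\sigma^2+\mathrm E[Q_0^2]. \tag{13}
$$

*Charging.* By (A3) and (2), $\mathrm E[\pi J_t]=\bar\omega\,\mathrm E[Q_t^2]=\mathrm E[\omega_{t+1}Q_t^2]$. By (A1), $\mathrm E[U_tJ_t]=\mathrm E[(\theta+\omega_{t+1})D_tQ_t^2]$. Therefore

$$
\mathrm E[G_t]=\mathrm E[(\theta+\omega_{t+1})D_tQ_t^2]-\mathrm E[\omega_{t+1}Q_t^2].
$$

Adding (12) with $w=\omega_{t+1}$ yields

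$$
\mathrm E[F_{t+1}+G_t]=\bar\omega\sigma^2+\theta\,\mathrm E[D_tQ_t^2]. \tag{14}
$$

Sum (14) over $t<T$ and apply (13) and (2) to obtain (4). ∎

## Appendix B: Proof for Proposition 1

Put $a_t=(t+2)\ln(t+2)>1$. Let the $A_t$ be independent, equal to $\sqrt{a_t}$ and to $-\sqrt{a_t}$ with probability $1/(2a_t)$ each, and equal to $0$ otherwise. They have mean $0$ and variance $1$. Since $\sum_t1/a_t=\infty$, the second Borel–Cantelli lemma shows that, almost surely, $A_t^2=a_t$ for infinitely many $t$.

Under any schedule, (1) gives $|A_t|\le|Q_t|+|Q_{t+1}|$, and so $Q_t^2+Q_{t+1}^2\ge A_t^2/2$. At each of those infinitely many times,

$$
\frac1{t+2}\sum_{s=0}^{t+1}Q_s^2\ge\frac12\ln(t+2),
$$

and the right-hand side tends to infinity. ∎

## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *Proc. IEEE SECON*, 2011.

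[2] X. Zheng, S. Zhou, and Z. Niu, "Urgency of information for context-aware timely status updates in remote control systems," arXiv:2002.07987, 2020.

[3] X. Zheng, S. Zhou, and Z. Niu, "Context-aware information lapse for timely status updates in remote control systems," in *Proc. IEEE GLOBECOM*, 2019, arXiv:1908.04446.

[4] X. Zheng, S. Zhou, and Z. Niu, "Beyond age: Urgency of information for timeliness guarantee in status update systems," in *Proc. 6G Summit*, 2020, arXiv:2001.10202.

[5] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[6] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *Proc. ACM MobiHoc*, 2019, arXiv:1905.07020.

[7] Z. Zhao and I. Kadota, "Optimizing age of information without knowing the age of information," arXiv:2501.06688, 2025.

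[8] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," in *Proc. WiOpt*, 2018, arXiv:1803.06471.

[9] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752, 2018.

[10] X.-R. Cao and X. Guo, "A unified approach to Markov decision problems and performance sensitivity analysis with discounted and average criteria: Multichain cases," *Automatica*, vol. 40, pp. 1749–1759, 2004.
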